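\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Time Reversal for Staggered Rollout Designs:\\
\large Identification and Efficient Estimation under Dynamic Selection on Unobservables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider staggered rollouts in which units may adopt a treatment in response to transitory shocks that the researcher does not observe. Random timing, parallel trends, and unconfoundedness given lagged outcomes can then all fail. We show that average effects on the treated are still point identified, by a closed-form difference-in-differences, if the latent state is time-reversible and the adoption hazard is the sum of an arbitrary unit-specific schedule and a time-invariant function of the current state. The state can have any dimension, and no rank or completeness condition is needed. We derive all testable implications of the model, determine exactly which effects are identified, and give a semiparametrically efficient estimator. In a benchmark rollout with $T$ cohorts, protection against such selection multiplies the variance by a factor of order $\log T$ for the overall average effect, and of order $T^2$ for the instantaneous effect.
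\end{abstract}

\section{Introduction}

When a program reaches different units at different dates, estimates of its effects usually rest on one of two claims about those dates. Roth and Sant'Anna (2023, henceforth RS) assume that the dates are as good as random, and derive an efficient way to adjust for pre-treatment outcomes. Difference-in-differences (DiD) methods assume parallel trends, which allows the dates to depend on permanent differences between units.

Both claims are threatened when units choose their moment. Workers enroll in training after a bad year and would have recovered in part without it (Ashenfelter, 1978). The problem arises even in experiments. In the police training rollout studied by RS, officers could volunteer before their assigned date, and the data do not record who did. RS note that their estimator and DiD can both be biased when timing is not random, and they raise robustness to selection on lagged outcomes in staggered designs as an open question. The harder case is selection on a state that lagged outcomes measure only imperfectly.

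This paper shows that a symmetry can remove the resulting bias exactly, even though the state is never recovered. Each unit has an unobserved type and an unobserved state, which is stationary and time-reversible given the type. The unit has a scheduled adoption date, which may depend on its type in any way. It may also adopt earlier, with a probability that is an unknown function of its type and current state. Its untreated outcome is an unknown function of type and state, plus a term that satisfies parallel trends. Random timing and parallel trends are special cases.

The idea is easiest to see with one adoption date. Suppose that treatment starts in period $1$ and is chosen on the basis of the state in period $0$. Under reversibility, the dip is as deep in period $-1$ as in period $1$, so a DiD between these two periods is unbiased. This is the classical symmetric DiD. The natural extension to staggered adoption, which reflects each cohort around its own decision date, fails. A late adopter is known to have passed up every earlier opportunity, and this information concerns its past but not its future. In our running example, reflecting in this way removes none of the bias.

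The symmetry survives in a different group: the units that have \emph{not yet adopted}. A unit that is untreated in period $g$ has declined in each of the periods $0,\dots,g-1$, and this event reads the same in both directions. The selection bias of these units is therefore symmetric around the \emph{midpoint} of that window. Reflection around the midpoint sends period $g$ and every later period to a date before the program existed, when all untreated outcomes are observed. Each cohort is the difference between two consecutive groups of this kind, so its counterfactual mean can be read from pre-program data. One consequence is especially simple. With $G$ denoting the adoption date, the average effect in period $t$ on all units treated by then is
\begin{equation}\label{eq:calendar}
\theta_t=\E[Y_t-Y_{-1}\mid G\le t]-\E[Y_t-Y_{-1}\mid G>t].
\end{equation}
The base period is $-1$ for every $t$, however long the rollout lasts and however persistent the shocks are.

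We develop this observation into a complete theory. Theorem \ref{thm:id} gives closed-form expressions for cohort-specific, event-study, and aggregate effects. Theorem \ref{thm:sharp} shows that the midpoint symmetry is the entire empirical content of the model. It follows that the effects covered by Theorem \ref{thm:id} are the only identified ones, and that a rollout with $T$ adoption dates has exactly $\lfloor T^2/4\rfloor$ testable restrictions. The same theorem shows that neither reversibility nor stability of the selection rule can simply be dropped.

We then turn to estimation. The sample analogs are linear in cohort means, like the estimators of RS. They are exactly unbiased under random timing and under parallel trends, and they are $\sqrt N$-consistent under dynamic selection. Adjusting them optimally for the testable restrictions attains the semiparametric efficiency bound. Finally, we study rollouts with many cohorts. We find the exact order of the cost of robustness in a benchmark design, and we show that short-run effects are approximately identified under selection rules that vary arbitrarily over time, provided that adoption hazards are small.

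\paragraph{Related Literature.} Symmetric differencing around a single selection date goes back to Heckman (1978), Heckman and Robb (1985), and Ashenfelter and Card (1985), and is analyzed by Chab\'e-Ferret (2015). It is the case $T=1$ of our model, in which there is nothing to test. It is also classical in probability theory that a reversible process killed at a state-dependent rate retains a symmetry (e.g., Fukushima, Oshima and Takeda, 2011). To our knowledge, the use of that symmetry to identify effects under staggered adoption is new, as are the resulting sharpness and efficiency results.

Estimators for staggered designs under parallel trends include those of de Chaisemartin and D'Haultf\oe uille (2020), Callaway and Sant'Anna (2021), Sun and Abraham (2021), and Borusyak, Jaravel and Spiess (2024). Chen, Sant'Anna and Xie (2025) derive the efficiency bound when trends are parallel in all periods. Our model strictly contains that one, in its version without covariates. Ghanem, Sant'Anna and W\"uthrich (2022) and Marx, Tamer and Tang (2024) show how restrictive parallel trends is when units select on time-varying shocks or solve stopping problems.

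Other approaches to dynamic selection assume that its determinants are observed (Robins, 1986), impose an autoregressive outcome equation (Ban, Chen and K\'edagni, 2026), or learn about latent variables from repeated outcomes (Hu and Shum, 2012; Ishimaru, 2026). Arkhangelsky and Hirshberg (2023) and Zhang (2026) study selection on past outcomes together with permanent heterogeneity. Those assumptions and ours are not nested. We restrict the direction of time, and in exchange the outcomes need not reveal the state. Our variance-minimizing adjustment is that of RS, applied to a smaller set of comparisons.

\section{Model and Theoretical Results}

\subsection{Model}

We observe $N$ independent and identically distributed units in periods $t\in\mathcal T=\{-m,\dots,T\}$, where $m,T\ge1$. We suppress the unit index. The program opens in period $1$, and treatment is absorbing. The first treated period is $G\in\mathcal G=\{1,\dots,T,\infty\}$. Write $p_g=\PP(G=g)$ and $S_g=\PP(G>g)$, and assume that $p_g>0$ for all $g\in\mathcal G$. The potential outcomes $Y_t(g)$ are integrable, and the observed outcome is $Y_t=Y_t(G)$. Unlike RS, we treat potential outcomes as random, since selection on shocks requires a model for the shocks.

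\begin{asm}[No anticipation]\label{asm:na}
$Y_t(g)=Y_t(\infty)$ whenever $t<g$.
\end{asm}

\begin{asm}[Reversible dynamic selection]\label{asm:sel}
There are a latent type $U$ and a latent process $Z=(Z_t)_{t\in\mathbb Z}$, taking values in standard Borel spaces, with the following properties.
\begin{enumerate}[(i)]
\item Given $U$, the processes $(Z_{c-t})_{t\in\mathbb Z}$ and $(Z_t)_{t\in\mathbb Z}$ have the same law, for every integer $c$.
\item For some measurable functions $1\ge\Gamma_1\ge\dots\ge\Gamma_T\ge0$ and $0\le k\le1$,
\[
\PP(G>g\mid U,Z)=\Gamma_g(U)\prod_{s=0}^{g-1}k(U,Z_s),\qquad g=1,\dots,T.
\]
\item $Y_t(\infty)=\phi(U,Z_t)+e_t$, where $\phi(U,Z_t)$ is integrable and $\E[e_t\mid G=g]=\alpha_g+\delta_t$ for some constants $\alpha_g,\delta_t$.
\end{enumerate}
\end{asm}

None of these objects is known to the researcher. Part (i) implies stationarity. It holds for every scalar stationary Gaussian process and for every stationary reversible Markov process, including two-state chains, birth--death chains, and stationary diffusions on an interval. It is preserved by stacking independent components, such as i.i.d.\ taste shocks. The dynamics may differ arbitrarily across types.

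Part (ii) holds if $G$ is the earlier of a scheduled date and a volunteering date. The scheduled date has survival function $\Gamma_g(U)$. A unit that is untreated in period $s\ge0$ volunteers for period $s+1$ with probability $1-k(U,Z_s)$. On the scale of minus the log survival probability, the hazard is the sum of an unrestricted type-specific time effect and a fixed function of the current state, as in additive hazards models (Lin and Ying, 1994). Any cohort shares are possible. Threshold rules are allowed. So is forward-looking behavior in a stationary Markov stopping problem, where the unit adopts on first entering a fixed set.

Part (iii) allows arbitrary common time effects. It also allows non-stationary components, provided that they satisfy parallel trends.

\begin{Remark}[Comparison to random timing and parallel trends]
By \emph{parallel trends} we mean that $\E[Y_t(\infty)\mid G=g]=\alpha_g+\delta_t$ for all $g\in\mathcal G$ and $t\in\mathcal T$. Random timing implies parallel trends. Parallel trends implies Assumption \ref{asm:sel}, with $\phi=0$, $k=1$, and $\Gamma_g=S_g$. Assumption \ref{asm:sel} does not in general cover selection on news about future shocks, selection on a random walk, or thresholds that move over time.
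\end{Remark}

\begin{example}[Adoption after a bad period]\label{ex}
Let $Z_t\in\{-1,1\}$ be the stationary symmetric Markov chain with $\E[Z_sZ_t]=\rho^{|s-t|}$, where $0<\rho<1$. Let $T=2$ and $m\ge2$. A unit adopts in period $s+1$, where $s\ge0$ is the first period with $Z_s=-1$. Treatment has no effect, and $Y_t=Z_t+\alpha+\varepsilon_t$. Here $\alpha$ and the i.i.d.\ errors $\varepsilon_t$ have mean zero and variances $\sigma_\alpha^2$ and $\sigma_\varepsilon^2>0$, and they are independent of each other and of $Z$. The cohort means are as follows.
\[
\begin{array}{c|c|ccc}
g&p_g&t\le0&t=1&t=2\\\hline
1&1/2&-\rho^{|t|}&-\rho&-\rho^2\\
2&(1-\rho)/4&\rho^{|t|}&-1&-\rho\\
\infty&(1+\rho)/4&\rho^{|t|}&1&\rho
\end{array}
\]
The first cohort's dip is symmetric around its decision date. The second cohort's dip is not, since it falls abruptly and recovers gradually.
\end{example}

\subsection{Target Parameters}

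For $1\le g\le t\le T$, let $\tau_{tg}=\E[Y_t(g)-Y_t(\infty)\mid G=g]$. We consider parameters of the form
\begin{equation}\label{eq:theta}
\theta=\sum_{1\le g\le t\le T}a_{tg}\,p_g\,\tau_{tg},
\end{equation}
where the weights $a_{tg}$ are known smooth functions of the shares $p$. We set $a_{t,t+1}=0$.

Three of the aggregations considered by RS will serve as examples. The calendar-time effect $\theta_t$ has $a_{tg}=1/(1-S_t)$ for the given $t$ and all $g\le t$. The simple average $\theta^{simple}$ has the same weight $a_{tg}$ in every treated cell. The event-study parameter $\theta_l^{ES}$ has the same weight in every cell with $t-g=l$. In each case the other weights are zero and $\sum a_{tg}p_g=1$.

\subsection{Identification}

Let $\lambda_t=\E[Y_t(\infty)]$. We measure selection by
\[
B_g(t)=\Cov\big(1[G>g],\,Y_t(\infty)\big),\qquad g=0,\dots,T,
\]
so that $B_0=0$. Random timing implies that each $B_g$ is zero. Parallel trends says that each $B_g$ is constant in $t$. Our model implies that each $B_g$ is symmetric.

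\begin{lem}[Midpoint symmetry]\label{lem:sym}
Under Assumption \ref{asm:sel},
\begin{equation}\label{eq:sym}
B_g(t)=B_g(g-1-t)\qquad\text{whenever }1\le g\le T\text{ and }t,\ g-1-t\in\mathcal T.
\end{equation}
\end{lem}

The case $t=g$ of \eqref{eq:sym} recovers the time effects. The cases $t>g$ then recover the counterfactual mean of each cohort.

\begin{thm}[Identification]\label{thm:id}
Let Assumptions \ref{asm:na} and \ref{asm:sel} hold. Then
\begin{equation}\label{eq:lambda}
\lambda_t=\E[Y_{-1}]+\E[Y_t-Y_{-1}\mid G>t],\qquad t=0,\dots,T.
\end{equation}
If the weights satisfy
\begin{equation}\label{eq:cond}
a_{tg}=a_{t,g+1}\qquad\text{whenever }t-g\ge m,
\end{equation}
then $\theta$ is identified by
\begin{equation}\label{eq:id}
\theta=\sum_{g\le t}a_{tg}\,\E\big[(Y_t-\lambda_t)1[G=g]\big]
+\sum_{0\le t-g<m}(a_{tg}-a_{t,g+1})\Cov\big(1[G>g],Y_{g-1-t}\big).
\end{equation}
In particular, \eqref{eq:calendar} holds for all $t=1,\dots,T$. For $l=t-g\le m-2$,
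\begin{equation}\label{eq:cell}
\tau_{tg}=\E[Y_t\mid G=g]-\lambda_t-\frac{\Cov\big(1[G\ge g],Y_{-l-2}\big)-\Cov\big(1[G>g],Y_{-l-1}\big)}{p_g}.
\end{equation}
\end{thm}

Two pre-program periods ($m=1$) thus suffice for every $\theta_t$ and for $\theta^{simple}$, whatever the length of the rollout. Each additional pre-program period identifies one more horizon of the event study.

\medskip\noindent\textbf{Example \ref{ex}} (continued).
Equation \eqref{eq:lambda} gives $\lambda_2=0+(\rho-\rho)=0$. For the second cohort, \eqref{eq:cell} gives
\[
\tau_{22}=-\rho-\frac{\rho^2/2-\rho(1+\rho)/4}{(1-\rho)/4}=-\rho+\rho=0,
\]
which is the true effect.

\medskip
Some of the equations in \eqref{eq:sym} involve only untreated cells and can therefore be tested. With $\lambda_t$ defined by \eqref{eq:lambda}, let $X$ be the vector with entries
\begin{equation}\label{eq:X}
X_{rt}=\E[Y_t-Y_r\mid G>r+t+1]-(\lambda_t-\lambda_r),\qquad 0\le r<t,\quad r+t<T.
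\end{equation}
It has $\sum_{g=1}^T\lfloor g/2\rfloor=\lfloor T^2/4\rfloor$ entries. Our second main result shows that nothing further can be extracted from the model.

\begin{thm}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}[(a)]
\item A law of $(G,(Y_t(\infty))_{t\in\mathcal T})$ has a representation as in Assumption \ref{asm:sel} if and only if it satisfies \eqref{eq:sym}.
\item A law of the observed data is compatible with Assumptions \ref{asm:na} and \ref{asm:sel} if and only if $X=0$. In that case the identified set for $\theta$ is a point if \eqref{eq:cond} holds, and is the whole real line otherwise.
\item If Assumption \ref{asm:sel}(i) is weakened to stationarity given $U$, then no $\theta$ with a nonzero weight is identified.
\item If instead $k$ may depend on the date $s$ in Assumption \ref{asm:sel}(ii), then the only identified parameters with nonnegative weights are multiples of $\tau_{11}$.
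\end{enumerate}
\end{thm}

Part (d) says that reversibility alone identifies no average effect beyond the one given by the classical symmetric DiD. The stability of the selection rule is what carries identification to later cohorts and periods.

\subsection{Class of Estimators Considered}

From now on, suppose that \eqref{eq:cond} holds at all values of the shares. Let $\hat\theta_0$ and $\hat X$ be the expressions \eqref{eq:id} and \eqref{eq:X} evaluated at the empirical distribution, with $\lambda_t$ computed from \eqref{eq:lambda}. We consider the estimators
\[
\hat\theta_\beta=\hat\theta_0-\hat X'\beta .
\]
Given the cohort sizes, they are linear in the cohort means. The class is exhaustive. For fixed shares, Theorem \ref{thm:sharp}(b) says that the possible arrays of observed cohort means form the kernel of the linear map $X$. A linear combination of cohort means that equals $\theta$ throughout the model can therefore differ from \eqref{eq:id} only by a term $X'\beta$.

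These estimators lose nothing in terms of bias when one of the conventional assumptions is correct.

\begin{lem}[Exact unbiasedness]\label{lem:unb}
Let Assumption \ref{asm:na} hold, fix $\beta$, and suppose that no cohort is empty. Let $\hat p$ denote the sample shares.
\begin{enumerate}[(a)]
\item Under parallel trends, the mean of $\hat\theta_\beta$ given all adoption dates is $\sum a_{tg}(\hat p)\hat p_g\tau_{tg}$.
\item In the design-based model of RS, where potential outcomes are fixed and adoption dates are uniformly permuted, the mean of $\hat\theta_\beta$ is the same sum with $\tau_{tg}$ replaced by $N^{-1}\sum_i\{Y_{it}(g)-Y_{it}(\infty)\}$.
\end{enumerate}
\end{lem}

\subsection{Efficient Estimation and Inference}

Let $Y=(Y_t)_{t\in\mathcal T}$ and $W=(1[G=g],\,Y1[G=g])_{g\in\mathcal G}$. Then $(\hat\theta_0,\hat X')'=F(\bar W)$ for a known smooth function $F$. Let $J$ be the Jacobian of $F$ at $\E[W]$, and partition $\Omega=J\Var(W)J'$ conformably. Define
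\[
\beta^*=\Omega_{XX}^{-1}\Omega_{X\theta},\qquad
\sigma_*^2=\Omega_{\theta\theta}-\Omega_{\theta X}\Omega_{XX}^{-1}\Omega_{X\theta}.
\]
Let $\hat\Omega$, $\hat\beta^*$, and $\hat\sigma_*^2$ be the sample analogs. When $T=1$, the vector $X$ is empty and no adjustment is made.

\begin{prop}\label{prop:eff}
Let Assumptions \ref{asm:na} and \ref{asm:sel} hold, and let $\Var(Y\mid G=g)$ be finite and positive definite for each $g$. Then $\Omega_{XX}$ is positive definite. As $N\to\infty$ with $m$ and $T$ fixed,
\[
\sqrt N(\hat\theta_{\hat\beta^*}-\theta)\to_d\mathcal N(0,\sigma_*^2),\qquad
\hat\sigma_*^2\to_p\sigma_*^2,\qquad
N\hat X'\hat\Omega_{XX}^{-1}\hat X\to_d\chi^2_{\lfloor T^2/4\rfloor}.
\]
Moreover, $\sigma_*^2$ is the semiparametric efficiency bound for $\theta$ under Assumptions \ref{asm:na} and \ref{asm:sel}.
\end{prop}

The usual $t$-based interval is therefore valid. No regular estimator has a smaller asymptotic variance in this model, including one that attempts to recover the latent state. The $\chi^2$ statistic takes the place of a test for pre-trends. It allows a dip, and it checks that the dip has the shape the model requires.

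\subsection{Implications for existing estimators}

Table \ref{tab} reports the probability limits of common estimators of $\tau_{22}=0$ in Example \ref{ex}. Each existing estimator starts from the gap between cohorts $2$ and $\infty$ in period $2$, which is $-2\rho$. It then subtracts a combination of earlier gaps, which are $-2$ in period $1$ and zero before.

\begin{table}[h]
\centering
\caption{Asymptotic bias for $\tau_{22}$ in Example \ref{ex}}\label{tab}
\medskip
\begin{tabular}{lc}
\toprule
Estimator&Bias\\\midrule
Difference in means&$-2\rho$\\
DiD from the last untreated period (Callaway--Sant'Anna)&$2(1-\rho)$\\
DiD from the mean of all untreated periods (imputation)&$2\{1/(m+2)-\rho\}$\\
RS plug-in, adjusting for the period-1 gap&$2\{\sigma_\alpha^2/(\sigma_\alpha^2+\sigma_\varepsilon^2)-\rho\}$\\
Symmetric DiD around the cohort's decision date&$-2\rho$\\
$\hat\theta_\beta$, for any $\beta$&$0$\\\bottomrule
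\end{tabular}
\end{table}

The earlier gaps between these two cohorts do not depend on $\rho$, so no fixed choice of baseline weights can remove the bias for every $\rho$. Formula \eqref{eq:cell} succeeds because it also uses the way in which the groups $\{G>1\}$ and $\{G>2\}$ diverged from the whole population before the program opened.

\subsection{Extensions and practical considerations}

\begin{Remark}[Dating the window]
The center of reflection is the midpoint of the periods whose states entered the unit's decisions. If adoption in period $g$ is decided on the basis of $Z_{g-1-d}$, the proof of Lemma \ref{lem:sym} gives $B_g(t)=B_g(g-1-2d-t)$. If volunteering decisions begin only at a known date $s_0>0$, then $B_g$ is constant for $g\le s_0$, and $B_g(t)=B_g(s_0+g-1-t)$ for $g>s_0$. In every case the panel must begin before selection does. Our results do not apply to samples that have already been thinned by earlier adoption.
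\end{Remark}

\begin{Remark}[Functional form and distributional effects]
The proof of Lemma \ref{lem:sym} shows that $V_t=\phi(U,Z_t)$ and $V_{g-1-t}$ have the same \emph{law} given $G>g$. This yields an analog of changes-in-changes (Athey and Imbens, 2006). Replace Assumption \ref{asm:sel}(iii) by $Y_t(\infty)=f_t(V_t)$, where the $f_t$ are unknown increasing bijections of $\mathbb R$, normalized so that $f_{-1}$ is the identity. Suppose that the distribution function of $V_{-1}$ given $G>g$ is continuous and strictly increasing for $g=0,\dots,T$. Matching the quantiles of $Y_t$ and $Y_{-1}$ among units with $G>t$ identifies every $f_t$. For $0\le t-g<m$ and $r=g-1-t$, we then have
\[
\PP\big(Y_t(\infty)\le y,\ G>g\big)=\PP\big(f_t(f_r^{-1}(Y_r))\le y,\ G>g\big).
\]
Differencing in $g$ identifies each cohort's counterfactual distribution at horizons $l\le m-2$.
\end{Remark}

\section{Rollouts with Many Cohorts}

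\subsection{The cost of robustness}

A researcher who believes that timing is random will want to know what it costs to insure against dynamic selection. We answer this question in a benchmark design. The shares are $p_g=1/(2T)$ for $g\le T$ and $p_\infty=1/2$. Treatment has no effect, and the $Y_t$ are i.i.d.\ with mean zero and variance one, independent of $G$. Let $\sigma_{RS}^2$ be the asymptotic variance of the RS oracle estimator that adjusts for \emph{all} pre-treatment comparisons. We write $x\asymp y$ if $x/y$ lies between two positive absolute constants.

\begin{prop}\label{prop:cost}
In the benchmark design with $T\ge2$,
\[
\frac{\sigma_*^2}{\sigma_{RS}^2}\asymp\log T\quad\text{for }\theta^{simple}\text{ and any }m\ge1,
\qquad
\frac{\sigma_*^2}{\sigma_{RS}^2}\asymp T^2\quad\text{for }\theta_0^{ES}\text{ and any }m\ge2.
\]
\end{prop}

Since $\sigma_*^2$ is the efficiency bound, these costs are properties of the model. For the overall effect, the cost grows only logarithmically. The proof attains this order with fixed weights, by linking period $t$ to period $\lfloor t/2\rfloor$ and repeating until a pre-program period is reached. For the instantaneous effect, the cost is large, because \eqref{eq:cell} obtains a small cohort as the difference between two large groups.

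\subsection{Small hazards and time-varying selection}

There is an alternative for short horizons when no state makes adoption in any one period likely. The fact that a unit has not yet adopted then says little about the direction in which its state has recently moved. Reflection around the unit's own decision date becomes approximately valid, even if the selection rule changes freely over time. For $0\le l<\min(m,T)$ and $g\le T-l$, define
\[
\tau^{sym}_{g+l,g}=\E[Y_{g+l}-Y_{g-2-l}\mid G=g]-\E[Y_{g+l}-Y_{g-2-l}\mid G>g+l].
\]

\begin{prop}\label{prop:approx}
Let $Z$ be a stationary reversible Markov chain, with any permanent type included in the state. Suppose that
\[
\PP(G>g\mid Z)=\prod_{s=0}^{g-1}\{1-h_s(Z_s)\}
\]
for arbitrary measurable functions $0\le h_s\le\epsilon$. Let Assumptions \ref{asm:na} and \ref{asm:sel}(iii) hold, with $\phi(Z_t)$ square integrable, and put $\omega^2=\E[\{\phi(Z_{2l+2})-\phi(Z_0)\}^2]$. Then
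\[
\sum_{g=1}^{T-l}p_g\,\big|\tau^{sym}_{g+l,g}-\tau_{g+l,g}\big|\le\frac{3\,\omega\,\epsilon\sqrt{(l+1)T}}{p_\infty}.
\]
\end{prop}

Suppose that hazards are $O(1/T)$ and that the share of units adopting by period $T-l$ is bounded away from zero. The error for $\theta_l^{ES}$ is then $O(\omega\sqrt{(l+1)/T})$. No mixing condition is needed. The failure of identification in Theorem \ref{thm:sharp}(d) therefore fades as such a rollout lengthens. We do not claim that this rate is optimal. The bound is uninformative for threshold rules, where $\epsilon=1$ and Theorem \ref{thm:id} is needed.

\section{Conclusion}

Adoption in response to unobserved transitory shocks need not prevent the evaluation of a staggered rollout. If the shocks are reversible and the response to them is stable, then the selection bias of not-yet-treated units is symmetric around the midpoint of the time they have spent at risk. This restriction is strictly weaker than parallel trends in all periods. It identifies the usual causal parameters in closed form, and it is testable as soon as there are two adoption dates. Our results are theoretical, and the finite-sample performance of the efficient estimator remains to be studied. Equation \eqref{eq:calendar}, which needs only two pre-program periods and four sample means, offers a simple check on analyses that assume random timing or parallel trends.

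\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. Working paper.

Ashenfelter, O. (1978). Estimating the effect of training programs on earnings. \emph{Review of Economics and Statistics} 60.

Ashenfelter, O. and D. Card (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. \emph{Review of Economics and Statistics} 67.

Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.

Ban, K., Z. Chen and D. K\'edagni (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.

Borusyak, K., X. Jaravel and J. Spiess (2024). Revisiting event-study designs: Robust and efficient estimation. \emph{Review of Economic Studies} 91.

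Callaway, B. and P. Sant'Anna (2021). Difference-in-differences with multiple time periods. \emph{Journal of Econometrics} 225.

Chab\'e-Ferret, S. (2015). Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes. \emph{Journal of Econometrics} 185.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34.

Chen, X., P. Sant'Anna and H. Xie (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.

de Chaisemartin, C. and X. D'Haultf\oe uille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review} 110.

Fukushima, M., Y. Oshima and M. Takeda (2011). \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter.

Ghanem, D., P. Sant'Anna and K. W\"uthrich (2022). Selection and parallel trends. arXiv:2203.09001.

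Heckman, J. (1978). Longitudinal studies in labor economics: A methodological review. Mimeo, University of Chicago.

Heckman, J. and R. Robb (1985). Alternative methods for evaluating the impact of interventions. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge University Press.

Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171.

Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Lin, D. Y. and Z. Ying (1994). Semiparametric analysis of the additive risk model. \emph{Biometrika} 81.

Marx, P., E. Tamer and X. Tang (2024). Parallel trends and dynamic choices. \emph{Journal of Political Economy Microeconomics} 2.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7.

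Roth, J. and P. Sant'Anna (2023). Efficient estimation for staggered rollout designs. \emph{Journal of Political Economy Microeconomics} 1. arXiv:2102.01291.

Sun, L. and S. Abraham (2021). Estimating dynamic treatment effects in event studies with heterogeneous treatment effects. \emph{Journal of Econometrics} 225.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.
\par}

\appendix
\section{Proofs}

\paragraph{Proof of Lemma \ref{lem:sym}}
\begin{proof}
By part (iii) of Assumption \ref{asm:sel}, $\Cov(1[G>g],e_t)=\Cov(1[G>g],\alpha_G)$ does not depend on $t$. By part (i), neither does $\E[\phi(U,Z_t)]$. By part (ii),
\[
\E\big[1[G>g]\,\phi(U,Z_t)\big]=\E\Big[\Gamma_g(U)\,\phi(U,Z_t)\prod_{s=0}^{g-1}k(U,Z_s)\Big].
\]
By part (i), the right side is unchanged if every $Z_s$ is replaced by $Z_{g-1-s}$. This substitution permutes the factors of the product and turns $\phi(U,Z_t)$ into $\phi(U,Z_{g-1-t})$.
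\end{proof}

\paragraph{Proof of Theorem \ref{thm:id}}
\begin{proof}
By Assumption \ref{asm:na}, $Y_t(\infty)=Y_t$ on $\{G>t\}$, and hence for all units when $t\le0$. Equation \eqref{eq:lambda} is trivial for $t=0$. For $t\ge1$, dividing $B_t(t)=B_t(-1)$ by $S_t$ gives
\[
\E[Y_t\mid G>t]-\lambda_t=\E[Y_{-1}\mid G>t]-\E[Y_{-1}],
\]
which is \eqref{eq:lambda}. Since $1[G=g]=1[G>g-1]-1[G>g]$,
\begin{equation}\label{eq:cellB}
p_g\tau_{tg}=\E\big[(Y_t-\lambda_t)1[G=g]\big]-B_{g-1}(t)+B_g(t).
\end{equation}
Summing by parts in $g$, with $B_0=0$ and $a_{t,t+1}=0$, we obtain
\begin{equation}\label{eq:parts}
\theta=\sum_{g\le t}a_{tg}\,\E\big[(Y_t-\lambda_t)1[G=g]\big]+\sum_{g\le t}(a_{tg}-a_{t,g+1})B_g(t).
\end{equation}
Under \eqref{eq:cond}, only terms with $0\le t-g<m$ remain in the second sum. For these terms $-m\le g-1-t\le-1$, so Lemma \ref{lem:sym} gives $B_g(t)=\Cov(1[G>g],Y_{g-1-t})$. This proves \eqref{eq:id}. The same substitution in \eqref{eq:cellB} proves \eqref{eq:cell}. Finally,
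\[
(1-S_t)\theta_t=\E[Y_t]-\lambda_t=\E[Y_t-Y_{-1}]-\E[Y_t-Y_{-1}\mid G>t].
\]
Splitting the first expectation on the right over $\{G\le t\}$ and $\{G>t\}$ gives \eqref{eq:calendar}.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
\emph{Step 1: reduction to a linear space.} A \emph{system} is a law of $(U,Z,G)$ satisfying parts (i) and (ii) of Assumption \ref{asm:sel}, together with a function $\phi$ such that $\E[\phi(U,Z_t)]=0$. In a system, $G$ may have any law on $\mathcal G$. The \emph{array} of a system is
\[
L_g(t)=\E\big[1[G>g]\,\phi(U,Z_t)\big],\qquad 1\le g\le T,\quad t\in\mathcal T.
\]
Let $\mathcal L$ be the set of all such arrays. We can rescale $\phi$, and we can mix two systems by recording in $U$ which one was drawn. Hence $\mathcal L$ is a linear space. It is closed because it is finite dimensional.

Every $L\in\mathcal L$ is the array of a system in which $G$ has the prescribed law $p$. To see this, take a system with array $L$ and shares $p'$, and let $\eta=\min_gp_g\in(0,1)$. With probability $\eta$, use this system with $\phi$ replaced by $\phi/\eta$. Otherwise, use a system with $\phi=0$, $k=1$, and shares $(p-\eta p')/(1-\eta)$.

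Now take a law of $(G,Y(\infty))$ with $B\in\mathcal L$, and a system with array $B$ and the same shares. Given $G$, draw $Y(\infty)$ from its prescribed conditional law, independently of $(U,Z)$. Put $e_t=Y_t(\infty)-\phi(U,Z_t)$. Then $\Cov(1[G>g],e_t)=0$ for all $g$, so $\E[e_t\mid G]=\lambda_t$ and part (iii) holds. Thus a law has a representation whenever $B\in\mathcal L$. This step applies without change under the weakened assumptions in (c) and (d).

\emph{Step 2: part (a).} Necessity is Lemma \ref{lem:sym}. For sufficiency, we show that $\mathcal L$ contains every array satisfying \eqref{eq:sym}. Let $Z$ be the two-state chain of Example \ref{ex}. Take $\phi(z)=z$, take $k(z)=(1+uz)/2$ with $|u|\le1$, and take $\Gamma_g=1[A>g]$ for a constant $A\in\mathcal G$. The array is
\[
1[A>g]\,2^{-g}\,\E\Big[Z_t\prod_{s=0}^{g-1}(1+uZ_s)\Big].
\]
Its derivative at $u=0$ is $1[A>g]\,2^{-g}\sum_{s=0}^{g-1}\rho^{|t-s|}$, and it also lies in $\mathcal L$.

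Fix $n\le T$. Subtracting the array for $A=n$ from the array for $A=n+1$ (or $A=\infty$ if $n=T$) leaves only the row $g=n$. The result is a polynomial in $\rho$ that lies in $\mathcal L$ for all $\rho\in(0,1)$, so each of its coefficients lies in $\mathcal L$. Hence, for every $d\ge0$, $\mathcal L$ contains the array whose other rows vanish and whose $n$th row is
\[
f_d(t)=\#\{s\in\{0,\dots,n-1\}:|t-s|=d\}.
\]
Let $j(t)=\max(t,n-1-t)$ be the distance from $t$ to the farther end of $\{0,\dots,n-1\}$. A row satisfies \eqref{eq:sym} exactly when it is a function of $j(t)$, and each $f_d$ is such a function. Moreover, $f_d(t)=0$ if $j(t)<d$, and $f_d(t)\ge1$ if $j(t)=d$. The functions $f_d$ with $d\in j(\mathcal T)$ thus form a triangular system, and they span all functions of $j(t)$. Since $n$ was arbitrary, (a) follows.

\emph{Step 3: part (b).} Fix a law of the observed data. Under Assumption \ref{asm:na} alone, the numbers $x_{tg}=\E[Y_t(\infty)1[G=g]]$ with $1\le g\le t$ can take any values. For $0\le g<t$,
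\[
B_g(t)+S_g\lambda_t=\sum_{g<h\le t}x_{th}+\E\big[Y_t1[G>t]\big].
\]
For each $t\ge1$, the vector $(x_{t1},\dots,x_{tt})$ is therefore in affine bijection with $(\lambda_t,B_1(t),\dots,B_{t-1}(t))$. We use the latter as free coordinates. By (a), the model imposes exactly the equations $B_g(t)=B_g(r)$ with $r<t$ in $\mathcal T$ and $1\le g=r+t+1\le T$. These are of three kinds.
\begin{itemize}
\item If $r\le-2$, then $g<t$. The equation sets the coordinate $B_g(t)$ equal to an observed covariance.
\item If $r=-1$, then $g=t$. The equation sets $\lambda_t$ equal to \eqref{eq:lambda}.
\item If $r\ge0$, then $g>t$. Given \eqref{eq:lambda}, the equation reads $X_{rt}=0$.
\end{itemize}
Equations of the first two kinds fix distinct coordinates. The full set is therefore solvable if and only if $X=0$. The coordinates left free are the $B_g(t)$ with $t-g\ge m$. By \eqref{eq:parts}, $\theta$ is an affine function of these coordinates with coefficients $a_{tg}-a_{t,g+1}$. This proves (b).

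\emph{Step 4: part (c).} Let $\xi_t$ be i.i.d.\ uniform signs. For $d\in\mathbb Z$, take $Z_t=(\xi_t,\xi_{t+d})$, $\phi(Z_t)=\xi_t$, and $k(Z_s)=(1+u\xi_{s+d})/2$. Differentiating at $u=0$ and isolating row $n$ as in Step 2 produces the row $1[d\le t\le d+n-1]$. For $d\in\mathcal T$ these rows form a triangular system, so they span all functions on $\mathcal T$. By Step 1, every law of $(G,Y(\infty))$ has a representation. Hence all the $x_{tg}$ are free.

\emph{Step 5: part (d).} Use the two-state chain with $k_s(z)=(1+uz\,1[s=s_0])/2$, where $s_0\in\{0,1\}$. For each $n\ge2$, the argument of Step 2 produces the rows $1[|t|=d]$ and $1[|t-1|=d]$ for all $d\ge0$. Taking differences yields the point masses at $0,1,-1,2,-2,3,\dots$ in turn. Rows $n\ge2$ are thus unrestricted. Row $1$ involves only $k_0$, so Lemma \ref{lem:sym} and Step 2 still apply to it.

The model therefore imposes exactly $B_1(t)=B_1(-t)$ for $1\le t\le\min(m,T)$. For each such $t$, this fixes the single combination $x_{t1}-p_1\sum_{g\le t}x_{tg}$. A parameter is identified only if, for every $t$, its weights $(a_{t1},\dots,a_{tt})$ are a multiple of $(1-p_1,-p_1,\dots,-p_1)$. For $t\ge2$, the only nonnegative multiple is zero. For $t=1$, the restriction identifies $\tau_{11}$.
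\end{proof}

\paragraph{Proof of Lemma \ref{lem:unb}}
\begin{proof}
Given the cohort sizes, $\hat\theta_\beta$ is linear in the cohort means $\bar Y_{tg}$. In case (a), the conditional expectation of $\bar Y_{tg}$ is $\alpha_g+\delta_t+\tau_{tg}1[t\ge g]$. In case (b), it has the same form, with $\alpha_g=0$ and with finite-population averages in place of $\delta_t$ and $\tau_{tg}$. The expectation of $\hat\theta_\beta$ is therefore the value of \eqref{eq:id} minus $X'\beta$ in a population that has shares $\hat p$ and satisfies parallel trends. By Theorems \ref{thm:id} and \ref{thm:sharp}(b), this value is $\sum a_{tg}(\hat p)\hat p_g\tau_{tg}$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:eff}}
\begin{proof}
Let $(\psi_\theta,\psi_X')'=J(W-\E[W])$. For any vector $c$, the variable $c'\psi_X$ equals $\sum_tw_t(G)Y_t$ plus a function of $G$, where each $w_t$ is a combination of the linearly independent indicators $1[G>g]$, $g=0,\dots,T$. For $0\le r<t$, the product $1[G>r+t+1]Y_t$ enters only through $X_{rt}$, with coefficient $c_{rt}/S_{r+t+1}$. Thus $c\ne0$ implies $w\ne0$. Since $\Var(Y\mid G)$ is positive definite, it follows that $\Var(c'\psi_X)>0$. Hence $\Omega_{XX}$ is positive definite.

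By Theorems \ref{thm:id} and \ref{thm:sharp}, $F(\E[W])=(\theta,0')'$. The delta method gives $\sqrt N(\hat\theta_0-\theta,\hat X')'\to_d\mathcal N(0,\Omega)$, and the law of large numbers gives $\hat\Omega\to_p\Omega$. The three limits follow from Slutsky's lemma. The estimator $\hat\theta_{\hat\beta^*}$ is asymptotically linear with influence function $\psi_*=\psi_\theta-\psi_X'\beta^*$, which is orthogonal to $\psi_X$.

By Theorem \ref{thm:sharp}(b), the model for the observed law $P$ is exactly $\{P:X(P)=0\}$. The rest is the standard argument for moment restrictions (Chamberlain, 1987). Scores of regular submodels are orthogonal to $\psi_X$. Conversely, choose a bounded mean-zero vector $v$ with $\E[\psi_Xv']=I$, which exists because $\Omega_{XX}$ is nonsingular. Let $s$ be bounded, with mean zero, and orthogonal to $\psi_X$. The implicit function theorem gives $c(u)=o(u)$ such that the law $(1+us+c(u)'v)P$ satisfies $X=0$ for small $u$. So $s$ is a score.

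Such scores are dense among the mean-zero square-integrable functions orthogonal to $\psi_X$. Indeed, if bounded mean-zero functions $s_n$ converge to such a function, then so do $s_n-v'\E[\psi_Xs_n]$. The gradient $\psi_*$ therefore lies in the closed tangent space and is the efficient influence function. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), no regular estimator has asymptotic variance below $\E[\psi_*^2]=\sigma_*^2$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:cost}}
\begin{proof}
At the true shares, write the population version of $\hat\theta_\beta$ as $\sum_t\E[w_t(G)Y_t]$. All cohort means are zero in the benchmark, so estimation of the shares has no first-order effect. The asymptotic variance is $\|w\|^2=\sum_t\E[w_t(G)^2]$, and $\sigma_*^2$ is its minimum over $\beta$. The functional equals $\theta$ throughout the model. Consequently $w_t(g)=a_{tg}$ for $g\le t$, and
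\begin{equation}\label{eq:annih}
\sum_t\E[w_t(G)\mu_t(G)]=0
\end{equation}
for every array $\mu_t(g)$ of untreated cohort means that satisfies \eqref{eq:sym}.

The RS oracle minimizes $\|w\|^2$ subject only to $w_t(g)=a_{tg}$ for $g\le t$ and $\E[w_t(G)]=0$. Hence
\[
\sigma_{RS}^2=\sum_{t=1}^T\Big\{\sum_{g\le t}p_ga_{tg}^2+\frac1{S_t}\Big(\sum_{g\le t}p_ga_{tg}\Big)^2\Big\}.
\]
For $\theta^{simple}$, every weight equals $a=4/(T+1)$, and $a\le\sigma_{RS}^2\le2a$. For $\theta_0^{ES}$, we have $a_{gg}=2$ and $2\le\sigma_{RS}^2\le4$. It remains to show that $\sigma_*^2\asymp(\log T)/T$ in the first case and $\sigma_*^2\asymp T^2$ in the second.

\emph{Upper bound for $\theta^{simple}$.} Put $\Delta_t=\E[Y_t]-\lambda_t$, so that $\theta=a\sum_{t=1}^T\Delta_t$ and $\Delta_{-1}=\Delta_0=0$. Let $q_g=1-1[G>g]/S_g$, which satisfies $\E[q_g^2]=(1-S_g)/S_g\le g/T$. For $-1\le r<t$ with $g=r+t+1\le T$, equations \eqref{eq:lambda} and \eqref{eq:X} give
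\begin{equation}\label{eq:edge}
\E[q_g(Y_t-Y_r)]=\Delta_t-\Delta_r-X_{rt},\qquad\text{where }X_{-1,t}:=0.
\end{equation}
Give each $t\in\{1,\dots,T\}$ a parent $r(t)<t$. If $t\ge T/2$, let $r(t)=T-1-t$. Otherwise let $r(t)=\lfloor t/2\rfloor$. Then $g(t)=r(t)+t+1$ equals $T$ in the first case and is at most $2t<T$ in the second. Let $n_t$ be the number of descendants of $t$, including $t$ itself. Telescoping \eqref{eq:edge} along parents shows that
\[
a\sum_{t=1}^Tn_t\,\E\big[q_{g(t)}(Y_t-Y_{r(t)})\big]
\]
is the population version of some $\hat\theta_\beta$.

Periods $t\ge T/2$ have no children, so $n_t=1$ for them. Now let $t<T/2$. Among periods below $T/2$, the $j$th generation under $t$ has at most $2^j$ members, each at least $2^jt$. There are therefore at most $T/t$ such descendants. Each has at most one child of size $T/2$ or more, so $n_t\le2T/t$. Every period belongs to at most four parent--child pairs, and every pair involves two periods. By Cauchy--Schwarz,
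\[
\|w\|^2\le8a^2\sum_{t=1}^Tn_t^2\,\frac{g(t)}T\le8a^2\Big(T+\sum_{1\le t<T/2}\frac{8T}{t}\Big)=O\Big(\frac{\log T}T\Big).
\]

\emph{Lower bound for $\theta^{simple}$.} We specify an array $\mu$ through $M_g(t)=\E[\mu_t(G)\mid G>g]$, for $g=0,\dots,T$. Let $b_t=\log\{(t+2)/2\}$ for $t\ge-1$, let $b_t=0$ for $t<-1$, and set
\[
M_g(t)=b_t-b_g\,1[-1\le t\le g].
\]
Since $b_0=0$, this array has $\lambda_t=b_t$ and $B_g(t)=-S_gb_g1[-1\le t\le g]$, so it satisfies \eqref{eq:sym}. Since $M_t(t)=0$, we have $\E[\mu_t(G)1[G\le t]]=b_t$ for $t\ge1$. The treated cells thus contribute $a\sum_{t=1}^Tb_t\asymp\log T$ to \eqref{eq:annih}.

We next bound $\mu$ on the untreated cells. It vanishes for $t<-1$. For $-1\le t<g\le T$,
\[
|\mu_t(g)|=\Big|M_g(t)+\frac{S_{g-1}}{p_g}\{M_{g-1}(t)-M_g(t)\}\Big|\le\log\frac{g+2}{t+2}+\frac{2T}{g+1}.
\]
Also $|\mu_t(\infty)|=\log\{(T+2)/(t+2)\}$ for $t\ge-1$. Using $\sum_{j=1}^n\log^2(n/j)\le2n$, we obtain
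\[
\sum_t\E\big[\mu_t(G)^21[G>t]\big]\le\frac1T\sum_{g=1}^T\Big\{2(g+2)+\frac{4T^2}{g+1}\Big\}+T+2=O(T\log T).
\]
By \eqref{eq:annih} and Cauchy--Schwarz, $(\log T)^2\le C\,\|w\|^2\,T\log T$ for an absolute constant $C$. This is the required lower bound.

\emph{Both bounds for $\theta_0^{ES}$.} By \eqref{eq:id},
\[
\theta_0^{ES}=2\sum_{g=1}^T\Big\{\E\big[(Y_g-\lambda_g)1[G=g]\big]+\Cov\big(1[G>g],Y_{-1}\big)-\Cov\big(1[G\ge g],Y_{-2}\big)\Big\}.
\]
The vector $X$ does not involve $Y_{-2}$. For every $\beta$, we therefore have $w_{-2}(G)=-2\{\min(G,T)-\E[\min(G,T)]\}$, and so $\|w\|^2\ge4\Var(\min(G,T))\asymp T^2$. At $\beta=0$, the weights $w_{-2}$ and $w_{-1}$ are $O(T)$, the weights $w_1,\dots,w_T$ are $O(1)$, and the others vanish. Hence $\sigma_*^2=O(T^2)$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:approx}}
\begin{proof}
Let $d=l+1$. Put $k_s=1-h_s(Z_s)$ for $s\ge0$ and $k_s=1$ for $s<0$. Let $R_n=\prod_{s<n}k_s=\PP(G>n\mid Z)$ and $\mathcal F_j=\sigma(Z_s:s\ge j)$. By the Markov property, $\pi_j=\E[R_j\mid\mathcal F_j]$ is a function of $Z_j$. Since $\pi_{j+1}=\E[\pi_jk_j\mid\mathcal F_{j+1}]$,
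\[
v_j:=\E[(\pi_jk_j-\pi_{j+1})^2]=\E[(\pi_jk_j)^2]-\E[\pi_{j+1}^2]\le\E[\pi_j^2]-\E[\pi_{j+1}^2].
\]
It follows that $\sum_{j<T}v_j\le1$.

Fix $g\le T-l$, and let $n=g-1$ be the cohort's decision date. For $j\le n$, let $Q_j=\E[R_n\mid\mathcal F_j]=\pi_j\prod_{s=j}^{n-1}k_s$. The increments
\[
Q_j-Q_{j+1}=(\pi_jk_j-\pi_{j+1})\prod_{s=j+1}^{n-1}k_s,\qquad j<n,
\]
are orthogonal. Hence $\E[(Q_{n-d}-Q_n)^2]\le r_n^2$, where $r_n^2=\sum_{j=n-d}^{n-1}v_j$. Each $v_j$ appears in at most $d$ of these sums, so $\sum_{n=0}^{T-1}r_n\le\sqrt{dT}$.

Let $D=\phi(Z_{n+d})-\phi(Z_{n-d})$. It is $\mathcal F_{n-d}$-measurable and has $\E[D^2]=\omega^2$. By reversibility, $\E[D\mid Z_n]=0$. Since $Q_n=\pi_n$ is a function of $Z_n$, every bounded $f$ satisfies
\[
\big|\E[R_nf(Z_n)D]\big|=\big|\E[(Q_{n-d}-Q_n)f(Z_n)D]\big|\le\|f\|_\infty\,\omega\,r_n.
\]
Taking $f=h_n$ gives $|\E[D\,1[G=g]]|\le\epsilon\omega r_n$. Taking $f=1$ and using $|R_{n+d}-R_n|\le d\epsilon$ gives $|\E[D\,1[G>g+l]]|\le\omega(r_n+d\epsilon)$.

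The terms $e_t$ cancel from $\tau^{sym}_{g+l,g}$, so $\tau^{sym}_{g+l,g}-\tau_{g+l,g}=\E[D\mid G=g]-\E[D\mid G>g+l]$. Therefore
\[
p_g\big|\tau^{sym}_{g+l,g}-\tau_{g+l,g}\big|\le\epsilon\omega r_n+\frac{p_g\,\omega(r_n+d\epsilon)}{p_\infty}.
\]
Sum over $g$, using $p_g\le\epsilon$ for the terms in $r_n$ and $\sum_gp_g\le1$ for the remainder. The total is at most $\omega\epsilon(2\sqrt{dT}+d)/p_\infty$. The result follows because $d\le T$.
\end{proof}

\end{document}
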